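# How Many Notions of Symmetry Are There for Control Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong, weak, and partial invariance each confine the residual of a control system (the non-symmetric part of its dynamics) to a Lie algebra of vector fields. We ask which other notions of this kind exist, admitting any closed Lie algebra of residuals that is preserved by the group action and by equivariant changes of coordinates. For a compact connected group acting freely and non-transitively on a connected manifold, we prove that there are finitely many notions if and only if the group is semisimple. We list them all when the group is simple or has trivial center. For SO(3) there are exactly seven, counting the vacuous one. None lies between strong and weak invariance, and three lie between weak and partial invariance. When the center is trivial, every notion is a cascade wired along a partial order; SO(3) × SO(3) has 147. In contrast, the noncompact group SE₂(3) has a continuum of notions between weak and partial invariance.

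## I. Introduction

Symmetry gives a control system a cascade structure. Under classical (strong) invariance, the dynamics on the quotient drive a left-invariant system on the group [3]. Under partial invariance, the cascade survives but the driven subsystem is arbitrary [4]. Welde, Link, and van Goor [1], building on [2], recently found an intermediate property, weak invariance, under which the driven subsystem is group affine in the sense of [5]. They observed that these properties, together with the absence of any symmetry, correspond to residuals in the terms of a chain of Lie algebras,
$$\{0\}\subseteq\mathfrak g(M)\subseteq\mathfrak{vert}(M)\subseteq\mathfrak X(M).\tag{1}$$

The second term of (1) appeared some forty years after its neighbors, so it is natural to ask what else is missing. Could a slightly different relaxation have served equally well? We answer by classifying the notions of symmetry themselves.

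The closest earlier work concerns transitive transformation groups. Cartan classified the irreducible linear Lie algebras of infinite type (see [6]), which constrains vector fields at the level of Taylor series. Nagano [7] studied the finite-dimensional enlargements of the isometry group of a compact symmetric space. Closed transitive groups of homeomorphisms have been studied on the circle [8] and on the two-sphere, where [9] proposes a conjectural list, and Le Roux [10] proved the maximality of the volume-preserving group. Agrachev and Sarychev [11] showed that particular families of vector fields generate dense Lie algebras. Our problem is global and infinite-dimensional, and most of the algebras we seek preserve several foliations. We must therefore also determine all the ways in which subsystems can be coupled.

We consider a compact connected group $G$ acting freely and non-transitively on a connected manifold, and make four contributions. First, every notion of symmetry is determined by data on a single orbit (Theorem 1). Second, there are finitely many notions exactly when $G$ is semisimple (Theorem 2). Third, we list the notions for simple $G$, and find that weak invariance is then the smallest relaxation of strong invariance (Theorem 3). Fourth, when $G$ has trivial center, the notions correspond bijectively to labeled wiring diagrams (Theorem 4).

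Sec. II collects background, and Sec. III defines a notion of symmetry. Sec. IV reduces the problem to one orbit, Sec. V analyzes that orbit, and Sec. VI gives the classification. Sec. VII treats rigid bodies, including the aerial vehicle of [1], and Sec. VIII concludes.

## II. Mathematical Preliminaries

### A. Group Actions

**Assumption 1.** $G$ is a connected Lie group of dimension $n\ge1$, and $\Phi$ is a free and proper left action of $G$ on a connected manifold $M$ with $\dim M/G\geq1$. Except in Sec. VII-B, $G$ is compact.

Spaces of functions and vector fields carry the compact-open $C^\infty$ topology. For a subgroup $N$, a superscript $N$ denotes invariance under $N$, acting by $\Phi$ on $M$ and by left translation on $G$.

A *chart* is a trivialization $U\times G$ over a coordinate ball $U\subseteq M/G$, with coordinates $y^j$ and coordinate fields $\partial_j$. In a chart, $\Phi$ is left translation, and the generator $\zeta_M\in\mathfrak g(M)$ is a right-invariant field on $G$. Changes of trivialization are right translations depending on $y$.

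We write $\mathfrak{left}$, $\mathfrak{right}$, and $\mathfrak{vol}$ for the left-invariant, right-invariant, and divergence-free vector fields on $G$, using a bi-invariant metric. The group $K=G\times G$ acts on $G$ by left and right translation, with generators $\mathfrak k=\mathfrak{left}+\mathfrak{right}$. For semisimple $G$, the space $\mathfrak k$ consists of the group affine vector fields, and no nonzero vector field is $K$-invariant.

### B. Harmonic Analysis

**Fact 1** (Peter–Weyl). *In a continuous Fréchet representation of a compact group, a closed invariant subspace $F$ is preserved by the isotypic projections, and the sum $F^{\rm f}$ of its isotypic components is dense in $F$. The $K$-isotypic components of $C^\infty(G)$ and $\mathfrak X(G)$ are finite-dimensional, and their elements are real analytic.*

We use three consequences.

* **(a)** A closed $K$-invariant subspace of $\mathfrak X(G)$ is the $L^2$-annihilator of the fields in $\mathfrak X(G)^{\rm f}$ orthogonal to it.
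* **(b)** A nonzero closed $K$-invariant subalgebra of $C^\infty(G)$ equals $C^\infty(G/N)$ for a closed normal subgroup $N$. Indeed, averaging a square produces the constants. The Stone–Weierstrass theorem then gives uniform density in some $C(G/N)$, and hence every isotypic component.
* **(c)** Let $F$ be closed and $K$-invariant. If the Lie derivatives of a function or field $v$ along $\mathfrak{left}$ lie in $F$, then $v$ is congruent modulo $F$ to its average over right translations. This holds because right translations are the flows of $\mathfrak{left}$.

Now let $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_r$ be semisimple, with simple ideals $\mathfrak g_i$, highest roots $\theta_i$, and highest root vectors $E_i$. Let $(\rho_\lambda,V_\lambda)$ be the irreducible representation of $G$ with highest weight $\lambda=\sum\lambda_i$ and highest weight vector $v_\lambda$. Left trivialization identifies vector fields with maps $G\to\mathfrak g$, and
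$$\mathfrak X(G)^{\rm f}_{\mathbb C}=\bigoplus\nolimits_\lambda V_\lambda^*\boxtimes(V_\lambda\otimes\mathfrak g_{\mathbb C}).$$
We say that $V_\lambda^*\boxtimes V_\mu$ has *type* $(\lambda,\mu)$.

**Fact 2** (cf. [14]). *Only the types $(\lambda,\lambda+\alpha)$ with $\alpha$ a root or zero occur. For a root, the multiplicity is at most one. For $\alpha=0$, it is the number of simple roots not orthogonal to $\lambda$.*

Functions have only the types $(\lambda,\lambda)$, so fields of every other type are divergence-free. The component of type $(\lambda,\lambda+\theta_i)$ is spanned by the fields
$$x\mapsto w\big(\rho_\lambda(xh)v_\lambda\big)\operatorname{Ad}_hE_i,\qquad h\in G,\ w\in V_\lambda^*.\tag{2}$$

### C. Prolongations and Symbols

**Fact 3** (Cartan; see [6]). *Let $\mathfrak l\subseteq\mathfrak{gl}(n,\mathbb C)$ be an irreducible Lie algebra. Suppose that, for arbitrarily large $k$, some nonzero homogeneous polynomial vector field of degree $k+1$ has all its $k$th partial derivatives in $\mathfrak l$. Then $\mathfrak l$ is $\mathfrak{gl}$, $\mathfrak{sl}$, $\mathfrak{sp}$, or $\mathfrak{sp}\oplus\mathbb C$.*

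A *symbol* is a continuous map $b:T^*G\setminus0\to\operatorname{End}(\mathfrak g_{\mathbb C})$ that is positively homogeneous of degree zero. Let $\mathcal Q$ be the algebra of bounded operators on $L^2(G,\mathfrak g_{\mathbb C})$ modulo compact operators.

**Fact 4** ([15, §5], [16]). *There is a unital $*$-homomorphism from symbols to $\mathcal Q$ that sends the principal symbol of each classical pseudodifferential operator of order zero to the class of that operator. It is equivariant under diffeomorphisms of $G$, acting on vector fields by pushforward. If $\mathsf L$ is the nonnegative Laplacian, then $(1+\mathsf L)^{-1/2}$ is classical of order $-1$, with principal symbol $|p|^{-1}$.*

We use the same letter for a symbol and its image in $\mathcal Q$.

## III. Notions of Symmetry

The residual of a control system $f:\mathbb U\to\mathfrak X(M)$ is $\Delta_{(g,u)}=\Phi_g^*f_u-f_u$ [1]. The following definition isolates what the four terms of (1) have in common.

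**Definition 1.** A *residual algebra* is a closed Lie subalgebra $\mathfrak r\subseteq\mathfrak X(M)$ preserved by every $\Phi_g$ and by every diffeomorphism commuting with $\Phi$. The *notion of symmetry* it defines is
$$\mathcal S(\mathfrak r)=\{X\in\mathfrak X(M):\Phi_g^*X-X\in\mathfrak r\text{ for all }g\in G\}.$$

Thus the residual of $f$ takes values in $\mathfrak r$ exactly when every $f_u$ lies in $\mathcal S(\mathfrak r)$. The invariance requirement says that the notion involves no preferred section, metric, or coordinates. We count notions, since different residual algebras may describe the same systems.

**Lemma 1.** *We have $\mathcal S(\mathfrak r)=\mathfrak X(M)^G+\mathfrak r$. The notions of symmetry are precisely the residual algebras containing $\mathfrak X(M)^G$.*

*Proof.* If $X\in\mathcal S(\mathfrak r)$, integrating its residual over $G$ shows that $X$ differs from its average by an element of $\mathfrak r$. The reverse inclusion is clear.

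Compactly supported elements of $\mathfrak X(M)^G$ are dense in that space, and their flows commute with $\Phi$. Hence $[\mathfrak X(M)^G,\mathfrak r]\subseteq\mathfrak r$, and $\mathcal S(\mathfrak r)$ is a Lie algebra. It is closed and invariant by its definition. Finally, $\mathcal S(\mathfrak r)=\mathfrak r$ whenever $\mathfrak r\supseteq\mathfrak X(M)^G$. ∎

**Definition 2.** An *orbit algebra* is a closed $K$-invariant Lie subalgebra $\mathfrak a\subseteq\mathfrak X(G)$. We write $\mathfrak{vert}_{\mathfrak a}(M)$ for the vertical fields whose restriction to each orbit lies in $\mathfrak a$.

This condition is independent of the chart, and $\mathfrak{vert}_{\mathfrak a}(M)$ is a residual algebra. Examples of orbit algebras are $\mathfrak{left}$, $\mathfrak{right}$, $\mathfrak k$, $\mathfrak{vol}^Z$, and $\mathfrak X(G)^Z$, where $Z$ is a closed central subgroup.

There is also an exceptional family. Let $\rho$ be a covering homomorphism from $G$ onto $\mathrm{SO}(m)$ with $m\ge3$, or onto $\mathrm{Sp}(m)$ with $m\geq1$. Define $\mathfrak{ric}_\rho$ to consist of the lifts of the Riccati equations
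$$\dot R=\Omega R+R\Omega'+A-RA^*R.\tag{3}$$
Here $A$ is any real (respectively, quaternionic) $m\times m$ matrix, and $\Omega,\Omega'$ are skew-Hermitian. These fields generate the linear fractional action of $\mathrm{SO}_0(m,m)$ or $\mathrm{Sp}(m,m)$, so $\mathfrak{ric}_\rho$ is a simple Lie algebra. The term $A-RA^*R$ is twice the gradient of $\operatorname{Re}\operatorname{tr}(A^*R)$ in the trace metric.

## IV. Reduction to a Single Orbit

A notion of symmetry may let the group variable feed back into the quotient dynamics. The next theorem shows that the permitted feedback is described by one normal subgroup.

**Theorem 1** (Reduction). *Every notion of symmetry has the form*
$$\mathcal S=\mathfrak X(M)^N+\mathfrak{vert}_{\mathfrak a}(M)+\mathfrak h(M),\tag{4}$$
*where $N$ is a closed normal subgroup, $\mathfrak a\supseteq\mathfrak X(G)^N$ is an orbit algebra, and $\mathfrak h$ is an ideal of $\mathfrak g$. Moreover, every element of $\mathcal S$ maps $C^\infty(M)^N$ into itself.*

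*Proof.* Fix a chart, and define
$$\mathcal M=\{X\in\mathfrak X(U\times G):\phi X\in\mathcal S\text{ for all }\phi\in C_c^\infty(U)\},$$
$$\mathcal H=\{u\in C^\infty(U\times G):u\,\partial_j\in\mathcal M\text{ for all }j\}.$$
Let $\mathcal V$ be the space of vertical elements of $\mathcal M$. By Lemma 1, $\mathcal M$ contains $\mathfrak{left}$ and each $\partial_j$.

The spaces $\mathcal H$ and $\mathcal V$ are closed $C^\infty(U)$-modules, invariant under compactly supported diffeomorphisms of $U$. They are also $K$-invariant. Indeed, near any compact set, a right translation agrees with an equivariant map $(y,g)\mapsto(y,g\exp(\psi(y)\xi))$, where $\psi\in C_c^\infty(U)$.

In each isotypic component, the values of such a module at $y$ form a finite-dimensional space independent of $y$. A partition of unity shows that the module contains all maps into that space. By Fact 1,
$$\mathcal H=C^\infty(U,F),\qquad\mathcal V=C^\infty(U,\mathfrak a),$$
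for a closed invariant subspace $F\ni1$ and an orbit algebra $\mathfrak a$.

For compactly supported $u,u'\in\mathcal H$, we have
$$[u\partial_j,\,y^ju'\partial_j]-[y^ju\partial_j,\,u'\partial_j]=2uu'\partial_j.$$
Thus $F$ is an algebra, and $F=C^\infty(G/N)$ by (b).

Now let $X\in\mathcal S$ and $\xi\in\mathfrak{left}$. Choose $\phi,\psi\in C_c^\infty(U)$ with $\psi=1$ near $\operatorname{supp}\phi$. For a real vector $s$, put $a_s=X(s\cdot y)$. Direct computation gives
$$\big[\phi e^{-s\cdot y}\xi,[\psi e^{s\cdot y}\partial_j,X]\big]=\big[\phi\xi,[\partial_j,X]\big]+\big(\partial_j(\phi a_s)\,\xi-\phi\,(\xi a_s)\,\partial_j\big)-s_j\,\phi\,a_s\,\xi.$$
The left side lies in $\mathcal S$. The three terms on the right are homogeneous in $s$ of degrees zero, one, and two, so each lies in $\mathcal S$.

The last term gives $a_s\xi\in\mathcal M$. Hence $\partial_j(\phi a_s)\xi=[\psi\partial_j,\phi a_s\xi]\in\mathcal S$, and the middle term gives $\xi a_s\in\mathcal H$. By (c), we conclude that
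$$Xy^k\in\mathcal H\quad\text{and}\quad(Xy^k)\,\xi\in\mathcal M\qquad\text{for all }X\in\mathcal S.\tag{5}$$

Let $u\in\mathcal H$ have compact support. Applying (5) to $u\partial_1$ gives $u\xi\in\mathcal M$. So $\mathcal M$ contains every $N$-invariant field, and $\mathfrak a\supseteq\mathfrak X(G)^N$. Applying (5) to $[X,u\partial_1]$ gives $Xu-u\,\partial_1(Xy^1)\in\mathcal H$, and hence $Xu\in\mathcal H$.

Neither $N$ nor $\mathfrak a$ changes if we shrink $U$ or change the chart over it. Since $M/G$ is connected, they are the same in all charts. This proves the last assertion of the theorem. By a partition of unity, $\mathcal S$ also contains the first two terms of (4).

By (5), any $X\in\mathcal S$ becomes vertical after we subtract its average over $N$. So suppose $X\in\mathcal S$ is vertical. Then $[\phi\xi,X]=\phi[\xi,X]$ and $[\phi\partial_j,X]=\phi[\partial_j,X]$, so both $[\xi,X]$ and $[\partial_j,X]$ lie in $\mathcal V$.

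By (c), the first inclusion implies that on each orbit, $X$ is congruent modulo $\mathfrak a$ to a generator $\zeta(y)_M$. We make $\zeta(y)$ unique, and thus smooth and independent of the chart, by taking it orthogonal to the ideal of $\mathfrak g$ corresponding to $\mathfrak a\cap\mathfrak{right}$. The second inclusion implies that $\zeta$ is constant. Therefore (4) holds with $\mathfrak h=\{\zeta:\zeta_M\in\mathcal S\}$. ∎

## V. Dynamics Within an Orbit

In this section, $G$ is semisimple. On its universal cover, a vector field has components $X_j(g_1,\dots,g_r)$ along the simple factors. Given an orbit algebra $\mathfrak a$, draw an arrow $i\to j$ (for $i\neq j$) if $X_j$ depends on $g_i$ for some $X\in\mathfrak a$. We call $\mathfrak a$ *irreducible* if this graph is strongly connected, which is automatic when $G$ is simple.

Let $\mathfrak a^+=\mathfrak a^{\rm f}+\mathfrak k$. Let $\mathfrak l\subseteq\mathfrak{gl}(\mathfrak g)$ be the Lie algebra of linear parts of the elements of $\mathfrak a^+$ vanishing at $e$. Since $\mathfrak l\supseteq\operatorname{ad}\mathfrak g$, every $\mathfrak l$-invariant subspace of $\mathfrak g_{\mathbb C}$ is an ideal. If $i\to j$, then translating a suitable field and subtracting a left-invariant one gives an element of $\mathfrak l$ with a nonzero block $\mathfrak g_i\to\mathfrak g_j$. Thus, if $\mathfrak a$ is irreducible, $\mathfrak l$ acts irreducibly on $\mathfrak g_{\mathbb C}$.

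### A. Irreducible Algebras of Finite Dimension

The following result is essentially a case of Nagano's work [7]. We include a proof because we need the actual vector fields.

**Proposition 1** (cf. [7]). *Let $\mathfrak a$ be an irreducible, finite-dimensional orbit algebra. Then either $G$ is simple and $\mathfrak a\in\{0,\mathfrak{left},\mathfrak{right},\mathfrak k\}$, or $\mathfrak a=\mathfrak{ric}_\rho$ for some $\rho$.*

*Proof.* A nonzero ideal of $\mathfrak a^+$ is $K$-invariant, and its values at $e$ form an $\mathfrak l$-invariant subspace. It is therefore transitive. A field that commutes with a transitive algebra and has a zero vanishes identically. Hence two commuting nonzero ideals each have dimension $n$.

A nonzero abelian ideal would thus make $G$ a torus, so $\mathfrak a^+$ is semisimple. If it is not simple, it has dimension $2n$ and equals $\mathfrak k$. There are then no arrows, and the first alternative holds.

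Otherwise, $\mathfrak a=\mathfrak a^+$ is simple. Choose a Cartan decomposition $\mathfrak k'\oplus\mathfrak p$ with $\mathfrak k'\supseteq\mathfrak k$. The algebra $[\mathfrak k',\mathfrak k']$ generates a compact group of diffeomorphisms containing all translations. That group preserves a bi-invariant metric, whose Killing algebra is $\mathfrak k$. The center of $\mathfrak k'$ consists of $K$-invariant fields, so it vanishes. Thus $\mathfrak k'=\mathfrak k\cong\mathfrak g\oplus\mathfrak g$.

By the classification of real forms [17, Ch. X], $\mathfrak a$ is $\mathfrak{so}(m,m)$ with $m\ge3$, $\mathfrak{sp}(m,m)$, or split $\mathfrak g_2$. The last would require $n=3$, which is impossible because $\mathfrak g_2$ has no subalgebra of codimension three.

In the other cases, $\mathfrak p_{\mathbb C}$ is irreducible of type $(\lambda,\mu)$, where both factors are the standard representation up to an automorphism of $\mathfrak g$. This forces $\lambda=\mu$: the only ambiguity is triality, and the three eight-dimensional representations of $\mathfrak{so}(8)$ differ modulo the root lattice. So $V_\lambda$ defines a covering $\rho$. Unless $\mathfrak g=\mathfrak{so}(4)$, the type $(\lambda,\lambda)$ has multiplicity one, and $\mathfrak p$ consists of the gradients in (3).

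For $\mathfrak{so}(4)$, the multiplicity is two. Then $\mathfrak p$ consists of the fields $c_1\nabla_1u+c_2\nabla_2u$, where $u$ ranges over the matrix coefficients of $\rho$, the $c_i$ are constants, and $\nabla_i$ is the gradient along the $i$th factor in the trace metric. The off-diagonal blocks of every element of $\mathfrak l$ have the form $(c_1Q,c_2Q^\top)$, where $Q$ is a mixed Hessian. By irreducibility, $c_1c_2\ne0$ and some $Q$ is nonzero.

Taking $u=\operatorname{tr}\rho$ shows that $\operatorname{diag}(c_1,c_2)\in\mathfrak l$. Its commutator with the preceding element has off-diagonal blocks $(c_1-c_2)(c_1Q,-c_2Q^\top)$. These have the required form only if $c_1=c_2$, which again gives (3). ∎

### B. Irreducible Algebras of Infinite Dimension

**Lemma 2.** *Let $X\in\mathfrak X(G)$ with $X(e)\ne0$, and let $L\in\mathfrak{sl}(\mathfrak g)$. There is $Y\in\mathfrak{vol}$, supported in any given neighborhood of $e$, such that $[X,Y]$ vanishes at $e$ with linear part $L$.*

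*Proof.* Use volume-preserving coordinates $x$ centered at $e$, with $X(e)=\partial/\partial x^1$. Integrate $Lx$ in $x^1$ to obtain a homogeneous quadratic field. Its divergence is independent of $x^1$, so we can cancel it with a quadratic field independent of $x^1$. Finally, cut off an $(n-2)$-form potential of the result. ∎

The next proof tracks the directions in which rapidly oscillating elements of $\mathfrak a$ can point, in the spirit of Dencker's polarization sets [13].

**Proposition 2.** *An irreducible, infinite-dimensional orbit algebra equals $\mathfrak{vol}^Z$ or $\mathfrak X(G)^Z$ for a central subgroup $Z$.*

*Proof. Step 1: Isotropy.* The algebra $\mathfrak a^+$ is infinite-dimensional and consists of analytic fields. It therefore contains fields vanishing at $e$ to arbitrarily high finite order. Bracketing them repeatedly with $\mathfrak{left}$ shows that Fact 3 applies to $\mathfrak l_{\mathbb C}$. Since $\operatorname{ad}\mathfrak g$ preserves no nonzero two-form, $\mathfrak l\supseteq\mathfrak{sl}(\mathfrak g)$.

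Let $\Gamma$ be the group generated by the flows of $\mathfrak a^+$. Every element of $\mathrm{SL}(T_xG)$ is the differential of an element of $\Gamma$ fixing $x$. In particular, $\Gamma$ is transitive on $T^*G\setminus0$.

Moreover, $\Gamma$ preserves $\mathfrak a$. To see this, let $\varphi_t$ be the flow of an element of $\mathfrak a^+$, let $X\in\mathfrak a^{\rm f}$, and let $\Xi\in\mathfrak X(G)^{\rm f}$ be orthogonal to $\mathfrak a$. The function $t\mapsto\langle\varphi_t^*X,\Xi\rangle_{L^2}$ is analytic with zero Taylor series at $0$, so (a) applies. The same argument shows that $\Gamma$ preserves $\mathfrak a+\mathfrak k$.

*Step 2: Polarization.* Let $\Pi$ be the orthogonal projection onto the $L^2$-closure of $\mathfrak a_{\mathbb C}$. It is nonzero in $\mathcal Q$. We claim that for every symbol $b$,
$$b\,\Pi=0\text{ in }\mathcal Q\quad\Longrightarrow\quad b(x,p)\text{ vanishes on }\ker p\text{ for all }(x,p).\tag{6}$$

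Let $W(x,p)$ be the common kernel at $(x,p)$ of all symbols with $b\Pi=0$. For $\varphi\in\Gamma$ we have $\varphi_*\Pi=\Pi\varphi_*\Pi$, so this family of symbols is invariant under conjugation by $\varphi_*$. Hence $W$ is $\Gamma$-equivariant.

If $W$ vanished at one point, it would vanish everywhere. By compactness, some finite sum $\sum b_k^*b_k$ of such symbols would then be invertible, forcing $\Pi=0$ in $\mathcal Q$.

So take $0\ne v\in W(x,p)$. For any real $w\in\ker p$ with $v\notin\mathbb Cw$, choose a real covector $q$ with $q(w)=0\ne q(v)$. The map $v'\mapsto v'+q(v')w$ has determinant one and fixes $p$, so $w\in W(x,p)$. Such $w$ span $\ker p$, because $n\ge3$. This proves (6).

*Step 3: For each $i$, the algebra $\mathfrak a_{\mathbb C}$ contains the fields (2) for infinitely many $\lambda$ with all $\lambda_j\neq0$.* Let $\mathsf L_j$ and $\mathsf R_j$ be the Casimir operators of $\mathfrak g_j$ for left and right translation of vector fields. Take an orthonormal basis $e_a$ of $\mathfrak g_j$, acting on $\mathfrak g$-valued functions as left-invariant derivatives. Then
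$$\mathsf L_j=-\sum\nolimits_a e_a^2,\qquad\mathsf R_j=-\sum\nolimits_a(e_a+\operatorname{ad}_{e_a})^2.$$
Thus $\mathsf D_j=\tfrac12(\mathsf R_j-\mathsf L_j)$ has order one, with principal symbol $-\sqrt{-1}\operatorname{ad}_{p_j}$. Put $\Lambda=(1+\sum\mathsf L_j)^{1/2}$.

These operators are scalar on each type, so they commute with $\Pi$. On the type $(\lambda,\lambda+\alpha)$, the operators $\mathsf D_i\Lambda^{-1}$ and $\mathsf L_j\Lambda^{-2}$ act by $\langle\lambda_i,\alpha\rangle/|\lambda|$ and $|\lambda_j|^2/|\lambda|^2$, up to $O(1/|\lambda|)$. Consider
$$\mathsf B=\big(\mathsf D_i\Lambda^{-1}-|\theta_i|/\sqrt r\,\big)^2+\sum\nolimits_j\big(\mathsf L_j\Lambda^{-2}-1/r\big)^2.$$

Choose $p$ with $|p_j|^2=1/r$ for all $j$, and with $p_i$ in the Cartan subalgebra in the direction of $\theta_i$. For the appropriate sign of $p_i$, the symbol of $\mathsf B$ at $p$ annihilates $E_i\in(\ker p)_{\mathbb C}$. By (6), $\chi(\mathsf B)\Pi$ has infinite rank for every continuous $\chi$ with $\chi(0)=1$.

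Hence $\mathfrak a_{\mathbb C}$ contains a sequence of distinct types on which $\mathsf B\to0$, and we may take $\alpha$ constant along it. Then $|\lambda_j|^2/|\lambda|^2\to1/r$ and $\langle\lambda_i,\alpha\rangle/|\lambda_i|\to|\theta_i|$. By the Cauchy–Schwarz inequality, $\alpha$ is a long dominant root of $\mathfrak g_i$. So $\alpha=\theta_i$, as claimed.

*Step 4: The case $\mathfrak a\subseteq\mathfrak{vol}$.* Let $Z$ consist of the central elements whose translations fix every element of $\mathfrak a$. Replacing $G$ by $G/Z$, we assume that $Z$ is trivial and prove that $\mathfrak a=\mathfrak{vol}$.

For nonzero covectors, write $(x,p)\sim(x',p')$ if $p(Y(x))=p'(Y(x'))$ for all $Y\in\mathfrak a+\mathfrak k$. We show that this $\Gamma$-invariant relation is equality.

Left-invariant $Y$ give $p=p'$. Choose $i$ with $p_i\ne0$. Then $p(\operatorname{Ad}_hE_i)\neq0$ for a dense set of $h$, so the fields of Step 3 give $\rho_\lambda(x)=\rho_\lambda(x')$. The kernel of $\rho_\lambda$ is finite, so $x'=zx$ with $z$ central.

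Suppose $z\ne e$ for one related pair. By transitivity, every $p\ne0$ then satisfies $(e,p)\sim(z,p)$ for some central $z\ne e$. A real vector space is not a finite union of proper subspaces, so one $z$ serves for all $p$. By translation invariance it lies in $Z$, a contradiction.

The scalar symbols $h_Y=p(Y(x))/|p|$ therefore separate the points of the unit cosphere bundle. The operator $-\sqrt{-1}\,[Y,\Lambda^{-1}(\cdot)]$ has symbol $h_Y$ and preserves the range of $\Pi$. Thus $h_Y\Pi=\Pi h_Y\Pi$ in $\mathcal Q$, and taking adjoints shows that $h_Y$ commutes with $\Pi$. By the Stone–Weierstrass theorem, *every scalar symbol commutes with $\Pi$ in $\mathcal Q$*.

Suppose now that $\mathfrak a\ne\mathfrak{vol}$. Then some nonzero smooth coclosed one-form $\beta$ satisfies $\int\beta(X)=0$ for all $X\in\mathfrak a$. We have $d\beta\ne0$, because $H^1(G,\mathbb R)=0$. For $X,Y\in\mathfrak a$, which are divergence-free,
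$$\int d\beta(X,Y)=-\int\beta([X,Y])=0.$$
So the space $\mathcal O$ of two-forms $\omega$ with $\int\omega(X,Y)=0$ for all $X,Y\in\mathfrak a$ is nonzero. It is $\Gamma$-invariant, so by Step 1 its values span $\Lambda^2T_x^*G$ at every $x$.

Regard each $\omega\in\mathcal O$ as multiplication by a skew-symmetric matrix function, so that $\Pi\omega\Pi=0$. By a partition of unity, the skew-symmetric symbol $b=\operatorname{ad}_{p_1}/|p|$ is a finite sum $\sum\chi_k\omega_k$, with $\omega_k\in\mathcal O$ and scalar symbols $\chi_k$. It follows that $\Pi b\Pi=0$ in $\mathcal Q$.

But $b$ commutes with $\Pi$, since $\mathsf D_1\Lambda^{-1}$ does. Hence $b\Pi=0$, which contradicts (6).

*Step 5: The general case.* By Step 3, $\mathfrak a\cap\mathfrak{vol}$ is irreducible and infinite-dimensional. By Step 4, it equals some $\mathfrak{vol}^Z$.

Let $\mathfrak a'$ consist of the elements of $\mathfrak a$ with zero average over $Z$. It is $K$-invariant and stable under brackets with $\mathfrak{vol}^Z$, and it meets $\mathfrak{vol}$ trivially. The operator $\mathsf D_1$ preserves $\mathfrak a'$. It also takes values in $\mathfrak{vol}$, since it annihilates the types $(\lambda,\lambda)$. Thus $\mathsf D_1\mathfrak a'=0$.

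If $\mathfrak a'\ne0$, apply Lemma 2 and sum $Y$ over its $Z$-translates. This yields $X'\in\mathfrak a'$ vanishing at $e$ with linear part $\operatorname{ad}_\xi$, for any chosen nonzero $\xi\in\mathfrak g_1$. Then $\mathsf D_1X'(e)=\sum_a\operatorname{ad}_{e_a}^2\xi\ne0$, a contradiction. So $\mathfrak a\subseteq\mathfrak X(G)^Z$, and we may again assume that $Z$ is trivial.

Finally, suppose $\mathfrak a\supsetneq\mathfrak{vol}$. Any smooth field orthogonal to $\mathfrak a$ is a gradient $\nabla\psi$. For $X\in\mathfrak a$, $u=\operatorname{div}X$, and $Y\in\mathfrak{vol}$, we have $\operatorname{div}[Y,X]=Yu$, and hence $\int\psi\,Yu=0$. Thus $\psi\,du$ is exact, and $d\psi\wedge du=0$.

The covectors $du(x)$ form a nonzero subspace of $T_x^*G$. It is $\mathfrak{sl}$-invariant, as one sees by replacing $u$ with $Yu$ where $Y(x)=0$. So it is all of $T_x^*G$, and $d\psi=0$. By (a), $\mathfrak a=\mathfrak X(G)$. ∎

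### C. Coupled Subsystems

Call the following orbit algebras *basic*: $\mathfrak{ric}_\rho$, $\mathfrak{vol}^Z$, $\mathfrak X(G)^Z$, and, for simple $G$, $\mathfrak{left}$ and $\mathfrak{right}$.

**Lemma 3.** *Let $\mathfrak b$ be basic. Then $\mathfrak b^{\rm f}$ has no nonzero proper $K$-invariant ideal, and $\mathfrak b^{\rm f}_{\mathbb C}$ is generated by finitely many isotypic components of multiplicity one.*

*Proof.* Both claims are clear in finite dimension. In the other cases, we may take $Z$ trivial. By Fact 1, a dense invariant subspace of $\mathfrak b^{\rm f}$ is all of $\mathfrak b^{\rm f}$.

By Lemma 2, the closure of a nonzero invariant ideal contains fields with arbitrarily small support and arbitrary traceless linear part. It is therefore irreducible, infinite-dimensional, and fixed by no nontrivial central translation. By Proposition 2, it is $\mathfrak{vol}$ or $\mathfrak X(G)$. Since $\mathfrak{vol}$ is not an ideal of $\mathfrak X(G)$, the first claim follows.

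Choose a finite set of weights $\lambda$, closed under duality, with all $\lambda_j\ne0$ and with the $\rho_\lambda$ jointly faithful. The real and imaginary parts of the corresponding fields (2), for all $i$, generate an irreducible, divergence-free orbit algebra not contained in $\mathfrak k$. By Propositions 1 and 2, it is $\mathfrak{vol}$. To obtain $\mathfrak X(G)$, add the gradients of type $(\lambda,\lambda)$ and their conjugates, where $\lambda$ is a nonzero multiple of a fundamental weight. All these types have multiplicity one by Fact 2. ∎

We now determine how one subsystem can drive another. The algebras that arise are smooth analogs of equivariant map algebras [18].

**Proposition 3.** *Let $G=P\times H$, where $P$ may be trivial, and let $\mathfrak b$ be basic on $H$. There are only finitely many orbit algebras $\mathfrak c\subseteq C^\infty(P,\mathfrak b)$ whose values at $e\in P$ are dense in $\mathfrak b$. If $P$ has trivial center, each equals $C^\infty(P/N,\mathfrak b)$, where $N$ is a product of simple factors of $P$.*

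*Proof.* In this proof, isotypic components and the superscript f refer to $H\times H$. Every evaluation $\mathrm{ev}_q:\mathfrak c^{\rm f}\to\mathfrak b^{\rm f}$, for $q\in P$, is onto. Let $\mathfrak k_0$ consist of the group affine fields in $\mathfrak b$.

Each simple ideal $\mathfrak s$ of $\mathfrak k_0$ is an absolutely irreducible isotypic component of $\mathfrak b$. The corresponding component of $\mathfrak c$ is thus $\mathcal A\otimes\mathfrak s$, with $\mathcal A\neq0$. Since $[\mathfrak s,\mathfrak s]=\mathfrak s$, the space $\mathcal A$ is an algebra, so $\mathcal A=C^\infty(P/N)$ by (b). In particular, $\mathfrak s\subseteq\mathfrak c$. Thus every algebra satisfying the hypotheses contains $\mathfrak k_0$.

Fix one $\mathfrak s$, with its $\mathcal A$ and $N$. The set $\mathfrak m=\{X\in\mathfrak c:\mathcal AX\subseteq\mathfrak c\}$ is a closed invariant ideal containing $\mathfrak s$. By Lemma 3, $\mathrm{ev}_e(\mathfrak m^{\rm f})=\mathfrak b^{\rm f}$, so the previous paragraph gives $\mathfrak k_0\subseteq\mathfrak m$. No nonzero element of $\mathfrak b$ commutes with $\mathfrak k_0$, and hence $\mathfrak c^{\rm f}=[\mathfrak k_0,\mathfrak c^{\rm f}]\subseteq\mathfrak m$. Therefore $\mathfrak c$ is an $\mathcal A$-module.

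For $\nu\in N$, the invariant ideal $\mathrm{ev}_\nu(\ker\mathrm{ev}_e)$ has no $\mathfrak s$-component, so it vanishes by Lemma 3. Thus $\mathrm{ev}_\nu=\sigma_\nu\circ\mathrm{ev}_e$ for an equivariant automorphism $\sigma_\nu$ of $\mathfrak b^{\rm f}$. Translating on either side gives
$$X(\nu q)=X(q\nu)=\sigma_\nu X(q),\qquad X\in\mathfrak c^{\rm f}.$$
So $\sigma$ is a homomorphism with abelian image. It is trivial on the identity component $N^0$, which is semisimple or trivial.

In each isotypic component, the solutions of $X(\nu q)=\sigma_\nu X(q)$ are the sections of a vector bundle over $P/N$. The component of $\mathfrak c$ is a $C^\infty(P/N)$-submodule spanning every fiber, so it contains all sections. Hence $(N,\sigma)$ determines $\mathfrak c$.

The group $P$ has finitely many closed normal subgroups. On each generating component from Lemma 3, $\sigma$ acts by a character of the finite group $N/N^0$. So there are finitely many pairs $(N,\sigma)$. If $P$ has trivial center, then $N$ is a product of simple factors and $\sigma$ is trivial. ∎

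**Lemma 4.** *Let $G=G_1\times\dots\times G_r$ with each $G_i$ simple, and write $G_C=\prod_{i\in C}G_i$. Every orbit algebra is a direct sum $\bigoplus_C\mathfrak a_C$ over the strongly connected components $C$ of its graph, where $\mathfrak a_C$ is tangent to $G_C$. Each $\mathfrak a_C$ is zero, or an algebra as in Proposition 3 with $H=G_C$, or a sum of two such algebras with $\mathfrak b=\mathfrak{left}$ and $\mathfrak b=\mathfrak{right}$.*

*Proof.* Order the components so that no arrow points backward. Given $X\in\mathfrak a$, let $C$ be the last component with $X_C\ne0$. Averaging over $G_C\times G_C$ annihilates $X_C$ and fixes the earlier components. Thus $X_C\in\mathfrak a$, and the splitting follows by induction.

Regard $\mathfrak a_C$ as a space of maps from the remaining factors to $\mathfrak X(G_C)$. The closure of its values at a point is an irreducible orbit algebra, independent of the point. By Propositions 1 and 2, it is zero, basic, or $\mathfrak{left}\oplus\mathfrak{right}$. In the last case, isotypic projection splits $\mathfrak a_C$ further. ∎

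## VI. Symmetry and Cascade Structure

### A. Finiteness

**Theorem 2** (Finiteness). *Under Assumption 1, with $G$ compact, there are finitely many notions of symmetry if and only if $G$ is semisimple.*

*Proof.* Let $G$ be semisimple. Orbit algebras lift injectively to its universal cover, where there are finitely many by Lemma 4 and Proposition 3. There are also finitely many choices of $N$ and $\mathfrak h$ in (4).

If $G$ is not semisimple, its center contains a circle. The finite subgroups $N$ of that circle give infinitely many distinct notions $\mathfrak X(M)^N$. ∎

### B. Simple Groups

**Theorem 3** (Simple Groups). *Under Assumption 1, let $G$ be compact with simple Lie algebra. Its notions of symmetry are exactly the following, where $Z$ ranges over the subgroups of the center and $\rho$ over the coverings in (3), up to equivalence of representations. They are pairwise distinct.*

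| Notion | Residual algebra | Subsystem on $G$ |
|---|---|---|
| strong | $0$ | left-invariant |
| weak | $\mathfrak g(M)$ | group affine, with linear term independent of $y$ |
| orbitwise affine | $\mathfrak{vert}_{\mathfrak k}(M)$ | group affine |
| Riccati | $\mathfrak{vert}_{\mathfrak{ric}_\rho}(M)$ | of the form (3) |
| incompressible | $\mathfrak{vert}_{\mathfrak{vol}}(M)^Z$ | volume-preserving and $Z$-invariant |
| partial | $\mathfrak{vert}(M)^Z$ | $Z$-invariant |
| discrete | $\mathfrak X(M)^Z$ | no cascade in general |

*In particular, every notion other than strong invariance contains weak invariance.*

*Proof.* In Theorem 1, either $N$ is finite and central or $N=G$. In the first case, a field preserving $C^\infty(M)^N$ descends to $M/N$, so $\mathcal S=\mathfrak X(M)^N$.

In the second case, $\mathfrak a\supseteq\mathfrak{left}$ is given by Propositions 1 and 2. If $\mathfrak a=\mathfrak{left}$, the two choices of $\mathfrak h$ give strong and weak invariance. Otherwise $\mathfrak a\supseteq\mathfrak k$, and $\mathfrak h(M)$ is redundant.

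Conversely, every entry of the table is a residual algebra. The resulting notions are distinguished by $N$, by $\mathfrak a$, and by whether they contain $\mathfrak g(M)$. ∎

The last row with trivial $Z$ is the vacuous notion. Counting it, the compact group $E_8$ has six notions, $\mathrm{SO}(3)$ has seven, and $\mathrm{SU}(2)$ has eleven.

### C. Groups with Trivial Center

A compact connected group with trivial center is a product $G_1\times\dots\times G_r$ of simple groups. In a chart, write $x_0=y$ and $x_i=g_i$.

For disjoint index sets $C$ and $D$, the *block* $[C,\mathfrak b,D]$ consists of the fields
$$\dot x_C=X(x_D;x_C),\qquad X(x_D;\cdot\,)\in\mathfrak b,$$
whose other components vanish. For $0\notin C$, a block is defined on $M$, independently of the chart, if $0\in D$. The same is true of $[\{i\},\mathfrak{right},\emptyset]=\mathfrak g_i(M)$.

The following construction parallels the generalized wreath product of permutation groups [12].

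**Definition 3.** A *wiring diagram* is a partition of $\{0,\dots,r\}$ into *nodes*, with a partial order in which the node $C_0\ni0$ is least. A *lower set* is a downward closed union of nodes, and $D_C$ is the union of the nodes strictly below $C$. Each node $C\ne C_0$ carries one of the following labels.

1. $[C,\mathfrak X(G_C),D_C]$.
2. $[C,\mathfrak{vol},D_C]$.
3. $[C,\mathfrak{ric},D_C]$, if $G_C\cong\mathrm{SO}(m)$ with $m$ odd.
4. $[C,\mathfrak{left},D_C]$, if $|C|=1$.
5. $[C,\mathfrak{left},D]+[C,\mathfrak{right},D']$, if $|C|=1$, where $D\neq\emptyset$ and $D'$ are lower sets with $D\cup D'=D_C$.

To a diagram we assign the sum of its labels and $\mathfrak X(M)^N$, where $N=\prod_{i\notin C_0}G_i$.

**Theorem 4** (Wiring Diagrams). *Under Assumption 1, let $G$ be compact with trivial center. This assignment is a bijection from wiring diagrams to notions of symmetry.*

*Proof.* The assigned space is invariant and contains $\mathfrak X(M)^G$. It is closed, because it contains $X$ exactly when $X$ minus its $N$-average lies in the direct sum of the labels. In a chart, it is the direct sum of the labels and one further block, which permits arbitrary dynamics of $x_{C_0}$ depending only on $x_{C_0}$.

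Each label is a Lie algebra, since $\mathfrak{left}$ and $\mathfrak{right}$ commute. Let $X$ and $X'$ lie in blocks $[C,\mathfrak b,D]$ and $[C',\mathfrak b',D']$ at different nodes. We may assume that $C'$ is not below $C$. Then $[X,X']$ is the derivative of $X'$ along $X$. It vanishes unless $C\subseteq D'$, in which case $D\subseteq D'$ and the bracket lies in the second block. By Lemma 1, the assigned space is a notion of symmetry.

Conversely, take a notion $\mathcal S$, written as in (4). The subgroup $N$ is a product of factors; put $C_0=\{0\}\cup\{i:G_i\not\subseteq N\}$. Draw $i\to j$ if, in a chart, the $j$th component of some element of $\mathcal S$ depends on $x_i$.

By Theorem 1, each index in $C_0$ points to every other index, and no arrow enters $C_0$ from outside. The remaining arrows are those of $\mathfrak a$. Take as nodes the strongly connected components, ordered by reachability.

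By Lemma 4, Proposition 3, and the inclusion $\mathfrak a\supseteq\mathfrak{left}$, the notion $\mathcal S$ is the sum of $\mathfrak X(M)^N$ and blocks at the nodes $C\ne C_0$. Each such node has one block $[C,\mathfrak b,D]$, with $0\in D$ and with $\mathfrak b\supseteq\mathfrak{left}$ basic. If $\mathfrak b=\mathfrak{left}$, there may also be a block $[C,\mathfrak{right},D']$; the case $D'=\emptyset$ arises from $\mathfrak h(M)$. Since $G_C$ has trivial center, a Riccati algebra occurs only for $\mathrm{SO}(m)$ with $m$ odd, and it is then unique.

It remains to check the parameter sets. Let $[C,\mathfrak b,D]$ be any of these blocks, and let $C''$ be a node meeting $D$. Then $C''$ is below $C$. Work in a chart, cutting off in $y$ as needed, and let $X\in\mathcal S$ move only $x_{C''}$. For a function $u(x_D)$ and $0\ne v\in\mathfrak b$, we have $[X,uv]=(Xu)v$.

This bracket must lie in the same block, so $Xu$ depends only on $x_D$. Hence every arrow ending in $D$ starts in $D$, and $D$ is a lower set. The parameter sets at $C$ together comprise the sources of the arrows entering $C$, so their union is $D_C$. Thus $\mathcal S$ comes from a wiring diagram.

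Finally, the arrows recover the ordered partition of any diagram, and the components at each node recover its label. The assignment is therefore injective. ∎

## VII. Application to Rigid Bodies

### A. Attitude Dynamics

For $G=\mathrm{SO}(3)$, Theorem 3 completes the chain (1) to
$$\text{strong}\subset\text{weak}\subset\text{orbitwise affine}\subset\begin{Bmatrix}\text{Riccati}\\\text{incompressible}\end{Bmatrix}\subset\text{partial}\subset\text{vacuous},$$
where the two bracketed notions are incomparable. Consider the system
$$\dot y=\tilde f_u(y),\qquad\dot R=R\,\omega(y,u)_\times+\eta(y,R)_\times R.$$
Let $d\ne0$ be a body-fixed vector and $E\ne0$ a traceless symmetric matrix.

| World-frame rate $\eta$ | Smallest notion satisfied |
|---|---|
| $0$ | strong |
| a nonzero constant (rotating frame) | weak |
| a nonconstant function of $y$ | orbitwise affine |
| $Rd\times e_3$ (overdamped gravity torque) | Riccati |
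| $(e_3^\top Rd)\,e_3$ (tilt-dependent yaw) | incompressible |
| $Rd\times ERd$ (alignment in a straining flow) | partial |

The fourth term is (3) with $A=e_3d^\top$. The fifth is divergence-free, because its coefficient is constant along rotations about $e_3$. It is not a Killing field, because it vanishes on a hypersurface. The sixth is a multiple of the gradient of the spin-two matrix coefficient $d^\top R^\top ERd$, so it is neither Riccati nor divergence-free.

For two bodies, take $G=\mathrm{SO}(3)\times\mathrm{SO}(3)$ and count wiring diagrams. There is one with $|C_0|=3$, and there are $2\cdot6$ with $|C_0|=2$. For $C_0=\{0\}$, there are $2$ with the node $\{1,2\}$, another $6^2$ with two incomparable nodes, and $2\cdot6\cdot8$ with two comparable nodes. The total is $147$.

### B. The Aerial Vehicle

Let $\mathrm{SO}(3)$ act on the aerial vehicle of [1] by rotating the world frame. The body velocity is invariant, but its derivative contains the gravity term $R^\top e_3$, which is not. The action is therefore not a partial symmetry. By Theorem 3, it satisfies *no* nonvacuous notion in the sense of Definition 1.

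A change of action, such as the passage to $\mathrm{SE}_2(3)$ in [1], is thus unavoidable in this framework. For that group no finite list exists, although weak invariance remains distinguished.

**Proposition 4.** *Under Assumption 1, with $G$ not necessarily compact, every finite-dimensional residual algebra lies in $\mathfrak g(M)$. For $G=\mathrm{SE}_2(3)$, there is a continuum of notions between weak and partial invariance.*

*Proof.* Let $\mathfrak r$ be finite-dimensional. A nonzero field supported over a compact subset of a chart domain $U$ has infinitely many disjointly supported images under compactly supported diffeomorphisms of $U$. So $\mathfrak r$ contains no such field.

Hence each $X\in\mathfrak r$ commutes with all $\phi\xi$ and $\phi\partial_j$, where $\phi\in C_c^\infty(U)$ and $\xi\in\mathfrak{left}$. The first condition makes $X$ vertical and right-invariant on each orbit. The second makes it independent of $y$. Thus $X\in\mathfrak g(M)$.

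Now write $\mathrm{SE}_2(3)=\mathrm{SO}(3)\ltimes\mathbb R^6$, and let $\zeta_k$ be a basis of $\mathbb R^6$. For $J\subseteq\{2,3,\dots\}$, let $F_J\subseteq C^\infty(\mathrm{SO}(3))$ be the closed span of the matrix coefficients with spins in $J$. The fields given in charts by
$$\sum\nolimits_ku_k(y,R)\,(\zeta_k)_M,\qquad u_k(y,\cdot\,)\in F_J,$$
form an abelian residual algebra $\mathfrak r_J$. So $\mathfrak g(M)+\mathfrak r_J$ is a residual algebra between $\mathfrak g(M)$ and $\mathfrak{vert}(M)$.

Each $X\in\mathfrak r_{J'}$ has zero average over $\mathrm{SO}(3)$, since $\mathbb R^6$ contains only spin one. Hence $X\in\mathcal S(\mathfrak g(M)+\mathfrak r_J)$ only if $X\in\mathfrak g(M)+\mathfrak r_J$. Different sets $J$ therefore give different notions. ∎

## VIII. Conclusion

For compact semisimple groups, only finitely many closed, coordinate-free Lie algebras of systems can serve as notions of symmetry. When the group is simple, weak invariance is the smallest relaxation of strong invariance. When the center is trivial, every notion is a cascade whose driven subsystems are left-invariant, group affine, Riccati, volume-preserving, or unrestricted.

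For compact semisimple groups that are neither simple nor center-free, we have proved finiteness but have not enumerated the twisted couplings of Proposition 3. The classification for noncompact groups also remains open.
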